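# Clustering for Metric and Non-Metric Distance Measures by Threshold Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ackermann, Blömer and Sohler proved that the $k$-median problem for an arbitrary dissimilarity measure has a linear time $(1+\epsilon)$-approximation algorithm whenever a random sample of constant size yields a good 1-median. We give a short, self-contained proof of this theorem. Their analysis bounds the cost of the points that are pruned with the wrong cluster, layer by layer and median by median. We replace it by one count. For each threshold $t$, we bound the number of points that pay more than $t$ by inspecting a single step of the algorithm, and then we integrate over $t$. The argument treats all $k$ at once and needs neither superset sampling nor a concentration bound.

## 1 Introduction

Many clustering tasks use a notion of dissimilarity that is not a metric. The Kullback-Leibler divergence, for instance, is asymmetric and violates the triangle inequality. The main theorem of Ackermann, Blömer and Sohler [2] shows that an approximation scheme needs neither property. It is enough that a single cluster can be handled by uniform sampling. This paper gives a simpler proof of that theorem under the same hypotheses.

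### 1.1 Related work.

Kumar, Sabharwal and Sen [7] introduced the underlying algorithm for Euclidean $k$-means. It branches between sampling a new center and pruning the half of the points closest to the current centers. The analysis for arbitrary dissimilarity measures is due to [2], which is the closest earlier work. That paper proves the case $k=2$ and outlines the general case. Longer treatments appear in Ackermann's thesis [1] and in the journal version [3], which gives running time $n2^{\mathcal O(mk\log(mk/\epsilon))}$ for sample size $m$. Buchin, Driemel and Rohde [5] extend this algorithm and its analysis to other procedures for generating candidate medians.

Jaiswal, Kumar and Sen [6] give a simple scheme based on $D^2$-sampling. Their general result (Theorem 19 of the arXiv version) also assumes approximate symmetry, an approximate triangle inequality and a centroid identity, so it does not cover the theorem of [2].

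Repeatedly sampling and discarding nearby points appears earlier in the constant factor algorithm of Mettu and Plaxton [8] for metric spaces. As we do, they charge each point when it is discarded, and they compare these charges with the cost of the points that are still far away.

### 1.2 The generalized $k$-median problem.

Let $\Delta$ be a set and let $\mathrm D:\Delta\times\Delta\to[0,\infty)$ be any function. For finite $P,C\subseteq\Delta$ write

$$\mathrm D(p,C)=\min_{c\in C}\mathrm D(p,c),\qquad \mathrm D(P,C)=\sum_{p\in P}\mathrm D(p,C),$$

with $\mathrm D(p,\emptyset)=\infty$ and $\mathrm D(P,c)=\mathrm D(P,\{c\})$. The $k$-median problem asks for a set $C\subseteq\Delta$ of $k$ *medians* that minimizes $\mathrm D(P,C)$. The minimum is denoted by $opt_k(P)$. Adding medians never increases the cost, so it suffices to output at most $k$ of them.

A *uniform sample* of size $m$ is a multiset of $m$ independent uniform draws. A draw, an arithmetic operation and an evaluation of $\mathrm D$ each take unit time.

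### 1.3 Our results.

We prove Theorem 1.1 of [2], with the dependence on all parameters made explicit.

**Theorem 1.1.** *Let $k\in\mathbb N$, $0<\epsilon<1$, $0\le\delta<1$ and $\gamma=\epsilon/3$. Suppose that $\mathrm D$ has the following properties.*

*a) An optimal 1-median $\Gamma(S)$ of a finite multiset $S$ is computable in time that depends only on $|S|$.*

*b) There is a constant $m=m_{\gamma,\delta}$ such that, for every finite nonempty $Q\subseteq\Delta$, a uniform sample $S$ of size $m$ from $Q$ satisfies*

$$\Pr\big[\mathrm D(Q,\Gamma(S))\le(1+\gamma)\,opt_1(Q)\big]\ge1-\delta .$$

*Then, given $P\subseteq\Delta$ of size $n$, one can compute $k$ medians whose cost is at most $(1+\epsilon)\,opt_k(P)$ with probability at least $1-1/e$. If $T$ is the time to compute $\Gamma$ on $m$ points, the running time is*

$$\mathcal O\!\left(n\,(k+m+T)\Big(\frac{2}{1-\delta}\Big)^{k}\Big(\frac{6k}{\epsilon}\Big)^{mk}\right).$$

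With $m$, $\delta$ and $T$ treated as constants, this is the bound $\mathcal O\big(n2^{(k/\epsilon)^{\mathcal O(1)}}\big)$ stated in [2]. The same holds if $m$ and $\log T$ grow polynomially in $1/\epsilon$. The dependence on $m$ is within the bound of [3].

Following [2], we call (a) and (b) the *$[\gamma,\delta]$-sampling property*. Verifying it for particular measures is a separate contribution of [2], which we neither use nor reprove.

### 1.4 Our techniques.

We use the standard layer-cake identity. For a finite set $X$ and $f:X\to[0,\infty)$,

$$\sum_{p\in X}f(p)=\int_0^\infty\big|\{p\in X: f(p)>t\}\big|\,dt. \tag{1.1}$$

It therefore suffices to count the points that pay more than $t$. Consider the first moment at which such a point is pruned. All of them are still present, and at least half of the points present are farther than $t$ from the current medians. We prune only when the clusters without a median make up a small fraction of the points present. So almost all of the far points belong to clusters that have a median, and they are far from that median too. This observation, Claim 2.1 below, is the new ingredient.

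### 1.5 Organization.

Section 2 contains the algorithm and the complete proof of Theorem 1.1. Section 3 extends the proof to a weaker sampling property.

## 2 Algorithm for $[\gamma,\delta]$-sampleable dissimilarity measures

Throughout this section $\mathrm D$ has the $[\gamma,\delta]$-sampling property.

### 2.1 Sampling.

**Lemma 2.1.** *Let $Q\subseteq R\subseteq\Delta$ be finite with $|Q|\ge\alpha|R|>0$. A uniform sample $S$ of size $m$ from $R$ satisfies*

$$\Pr\big[\mathrm D(Q,\Gamma(S))\le(1+\gamma)\,opt_1(Q)\big]\ge(1-\delta)\alpha^m .$$

*Proof.* With probability at least $\alpha^m$ all draws lie in $Q$. Conditioned on this event, $S$ is a uniform sample from $Q$, and (b) applies. □

### 2.2 The algorithm.

Suppose we knew the optimal clusters. Whenever a cluster without a median made up an $\alpha$-fraction of the remaining points, we would sample a median for it by Lemma 2.1. Otherwise we would discard the closer half of the remaining points. Since we do not know which case holds, we try both. Figure 1 shows the resulting algorithm, a reduced form of the one in [7, 2].

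```
BRANCH(R, l, C)
   R: remaining points    l: samples still allowed    C: current medians

1  if R = ∅ then return (0, C)
   /* pruning step */
2  N ← the ⌈|R|/2⌉ points p ∈ R with smallest D(p, C), ties arbitrary
3  (v, C') ← BRANCH(R \ N, l, C);   v ← v + D(N, C)
4  if l = 0 then return (v, C')
   /* sampling step */
5  S ← a fresh uniform sample of size m from R
6  (w, C'') ← BRANCH(R, l − 1, C ∪ {Γ(S)})
7  if v ≤ w then return (v, C') else return (w, C'')
```

*Figure 1: The algorithm. The initial call is* BRANCH$(P,k,\emptyset)$.

Along any path from the root of the recursion tree to a leaf, every $p\in P$ is pruned exactly once. Its *charge* on that path is $\mathrm{ch}(p)=\mathrm D(p,C)$, where $C$ is the set of medians when $p$ is pruned. The initial call returns the least total charge $v$ of any such path, together with the final set $\tilde C$ of medians on that path. The set of medians only grows along a path, so

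$$|\tilde C|\le k\qquad\text{and}\qquad \mathrm D(P,\tilde C)\le v. \tag{2.1}$$

### 2.3 Comparison of our contribution and [2].

We keep two ideas from [2]. Points of a sparse cluster may be pruned before that cluster has a median, and its median then needs to be good only for the points that remain.

The difference lies in the accounting. The proof in [2] isolates the wrongly pruned points and pays for those in each discarded layer with points of the next layer. The last layer needs its own estimate, and a cluster that never becomes dense needs its own case. For $k>2$ the argument is repeated for two superclusters after each new median, and the errors are summed to give a loss factor of $1+8\alpha k^2$.

Claim 2.1 replaces all of these steps. Each threshold is examined only once, so errors do not accumulate. The loss factor is $1/(1-2\alpha k)$, which is at most $1+4\alpha k$ in the range $\alpha<\frac1{4k}$ used in [2].

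In addition, Lemma 2.1 replaces superset sampling and its enumeration of subsets. The recursion tree is then binary, and its running time follows from a one-line recurrence.

### 2.4 Analysis for all $k$.

**Theorem 2.1.** *Let $0<\alpha<\frac1{2k}$. The call* BRANCH$(P,k,\emptyset)$ *takes time $\mathcal O\big(2^k(k+m+T)\,n\big)$, and the value $v$ it returns satisfies*

$$\Pr\left[v\le\frac{1+\gamma}{1-2\alpha k}\,opt_k(P)\right]\ge\big((1-\delta)\alpha^m\big)^k .$$

*Proof of Theorem 2.1.* Let $o_1,\dots,o_k$ be optimal medians and let $P_1,\dots,P_k$ be a corresponding partition of $P$, so that $\sum_i\mathrm D(P_i,o_i)=opt_k(P)$.

We follow one path from the root to a leaf. Initially all clusters $P_i$ are *unserved*. At a call $(R,l,C)$ with $R\ne\emptyset$ we proceed as follows.

- If some unserved cluster has $|P_i\cap R|\ge\alpha|R|$, choose the least such $i$ and take the sampling step. Put $Q_i=P_i\cap R$ and $c_i=\Gamma(S)$, and declare $P_i$ *served*.
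- Otherwise take the pruning step.

The sampling step is available when needed, because $l$ equals the number of unserved clusters. Since $\alpha<1/k$, the path begins with a sampling step, so all its charges are finite. From now on $\mathrm{ch}$ refers to this path, and $I$ is the set of indices of the clusters that are eventually served.

**Claim 2.1.** *For every outcome of the samples and every $t\ge0$,*

$$(1-2\alpha k)\,\big|\{p\in P:\mathrm{ch}(p)>t\}\big|\;\le\;\sum_{i\in I}\big|\{p\in Q_i:\mathrm D(p,c_i)>t\}\big| .$$

*Proof.* We may assume that some charge exceeds $t$. Let $(R,l,C)$ be the first call at which the path prunes a point of charge greater than $t$, and let

$$F=\{p\in R:\mathrm D(p,C)>t\}.$$

Every point of charge greater than $t$ lies in $F$. Indeed, it has not been pruned before this call, and its charge is at most $\mathrm D(p,C)$ because the set of medians only grows. So it suffices to show that the right-hand side is at least $(1-2\alpha k)|F|$.

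The set $F$ contains a point of the closer half $N$, and hence also all of $R\setminus N$. Thus $|F|\ge\lfloor |R|/2\rfloor+1\ge|R|/2$. Since the path prunes here, the clusters that are unserved at this call together contain at most $\alpha k|R|\le2\alpha k|F|$ points of $R$.

Hence at least $(1-2\alpha k)|F|$ points $p\in F$ lie in a cluster $P_i$ that was served earlier. For such a point we have $p\in Q_i$, because $R$ only shrinks. We also have $\mathrm D(p,c_i)\ge\mathrm D(p,C)>t$, because $c_i\in C$. So $p$ is counted on the right-hand side. □

*Proof of Theorem 2.1 (continued).* Integrating Claim 2.1 over $t$ and using (1.1), we obtain

$$v\;\le\;\sum_{p\in P}\mathrm{ch}(p)\;\le\;\frac1{1-2\alpha k}\sum_{i\in I}\mathrm D(Q_i,c_i). \tag{2.2}$$

Call the step that serves $P_i$ *successful* if $\mathrm D(Q_i,c_i)\le(1+\gamma)\,opt_1(Q_i)$. The sets $R$ and $Q_i$ of this step are determined by the preceding part of the path, and the sample is fresh. By Lemma 2.1 the step is successful with conditional probability at least $(1-\delta)\alpha^m$. The path has at most $k$ sampling steps, so all of them are successful with probability at least $((1-\delta)\alpha^m)^k$. In that case, since $Q_i\subseteq P_i$,

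$$\sum_{i\in I}\mathrm D(Q_i,c_i)\le(1+\gamma)\sum_{i\in I}\mathrm D(Q_i,o_i)\le(1+\gamma)\,opt_k(P).$$

Together with (2.2), this gives the bound on $v$.

It remains to bound the time. The $j$-th smallest of $r$ numbers can be found in time $\mathcal O(r)$ [4]. So a call with $|R|=r\ge1$ spends time at most $br$ outside its subcalls, where $b=\mathcal O(k+m+T)$. We include in this the constant cost of a subcall on the empty set. The total time $W(l,r)$ of the call then satisfies

$$W(l,r)\le br+W(l,\lfloor r/2\rfloor)+W(l-1,r),\qquad W(l,0)=W(-1,r)=0 .$$

Induction gives $W(l,r)\le(2^{l+2}-2)\,br$, because $1+(2^{l+1}-1)+(2^{l+1}-2)=2^{l+2}-2$. □

*Proof of Theorem 1.1.* Choose $\alpha=\frac{\epsilon}{6k}$. Since $\gamma=\epsilon/3$ and $\epsilon<1$,

$$\frac{1+\gamma}{1-2\alpha k}=\frac{3+\epsilon}{3-\epsilon}\le1+\epsilon .$$

Let $q=((1-\delta)\alpha^m)^k$. Run BRANCH$(P,k,\emptyset)$ independently $\lceil1/q\rceil$ times and output the medians of the run with the smallest $v$. By Theorem 2.1 and (2.1), their cost exceeds $(1+\epsilon)\,opt_k(P)$ with probability at most $(1-q)^{1/q}\le1/e$. The total time is $\mathcal O\big(2^k(k+m+T)\,n/q\big)$, which is the stated bound. □

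## 3 Generalization and Discussion

For measures whose 1-medians cannot be computed exactly, [2, Property 4.1] weakens the sampling property. There $\Gamma(S)$ is a set of at most $\tau$ candidates, which with probability at least $1-\delta$ contains a $(1+\gamma)$-approximate 1-median of the set from which $S$ was drawn.

Our proof covers this version as well. In line 6, add a uniformly random member of $\Gamma(S)$ to $C$. Lemma 2.1 then holds with probability $(1-\delta)\alpha^m/\tau$. Claim 2.1 is unaffected, since it does not depend on how the medians are chosen. Theorem 1.1 follows with an extra factor $\tau^k$ in the running time.

The sampling property enters the approximation guarantee only through Lemma 2.1. The reduction from $k$ medians to one is the deterministic inequality (2.2), which holds for every nonnegative function $\mathrm D$.
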